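\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}
\title{From Fixed to Unknown Populations: Two-Choice Coded Caching under Oblivious Arrivals and Departures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A centralized coded caching scheme for $n$ virtual users can be decentralized by letting every real user copy one of two randomly drawn virtual caches. The rate is then governed by the maximum load of a two-choice balls and bins process. We study this process when users join and leave, caches are never rewritten, and no bound on the population is known. In earlier guarantees for adversarial departures, the excess load grows with the population.

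We give a two-choice rule that knows only $n$. At any given time, with probability $1-n^{-\omega(1)}$, its maximum load is at most $K^*/n+O(\log\log n)$, where $K^*$ is the largest population seen so far. This holds for every schedule of arrivals and departures that is fixed in advance, whatever its length and population, provided each arrival draws fresh choices. The order $\log\log n$ is optimal even without departures. Hence constant rate centralized schemes with a fixed cache ratio $M/N<1$ yield rate $K^*(1-M/N)/g+O(\log\log g)$ for a target coding gain $g$, with no increase in file size over the static translation. The rule uses global state at the server, and we do not claim that it is computationally efficient.
\end{abstract}

\section{Introduction}
In coded caching, a server fills user caches before the demands are known and later serves many users with each coded transmission \cite{MAN}. Centralized schemes design all caches together for a known set of users. Decentralized schemes are meant for systems in which neither the users nor their number is known at placement time \cite{MANdec}. With clique cover delivery, the original decentralized placement needs a file size exponential in the coding gain \cite{Finite}, while centralized schemes can use much smaller files \cite{Shangguan,STD}.

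Chen, Shanmugam and Dimakis \cite{CSD} showed how to carry these small file sizes over to the decentralized setting. As in \cite{Jin}, every real user copies the cache of one of $n$ virtual users. In \cite{CSD} it draws two candidates and takes the less used one. Users are then balls, virtual caches are bins, and the rate is at most the centralized rate times the maximum load. For $K$ users who never leave, this greedy rule has maximum load $K/n+\log_2\ln n+O(1)$ \cite{ABKU,BCSV}. Once users may leave, the guarantee of \cite{CSD} loses a constant factor and covers polynomially many steps.

This loss comes from a long-standing question on balanced allocations. With at most $m$ balls present and an oblivious adversary, the classical bound for the greedy rule is $O(m/n+\log\log n)$ \cite{Cole,Vocking}. Bansal and Kuszmaul \cite{BK} proved that on four bins the greedy rule can exceed $m/n$ by $\Omega(\sqrt m)$. They gave a different rule with excess $O(\log m)$. When the population may grow over time up to a bound $m_{\max}$, their excess is $O(\log m_{\max})$. The excess over the highest average load so far has also been studied for random departures \cite{BFKN}. Constant excess is possible if balls may be moved \cite{BKSS}, but moving a ball means rewriting a cache.

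\textbf{Our Contributions:} We assume an oblivious adversary and fresh candidates for each arrival, and show the following.
\begin{enumerate}
\item There is a two-choice rule, given only $n$, whose maximum load at any given time exceeds the highest average load so far by $O(\log\log n)$ with high probability (Theorem~\ref{thm:main}). Neither the population nor the elapsed time enters the excess or the failure probability.
\item The static rate guarantee of \cite{CSD} therefore survives arrivals and departures with no multiplicative loss, with the running peak in place of the number of users. The server's decision is a single bit per arrival (Corollary~\ref{cor:caching}).
\item The main difficulty is growth of the population. To handle it we construct six random sequences of bins, each nearly i.i.d.\ when viewed alone, whose union obeys an almost sharp upper bound on the loads at any given prefix length (Theorem~\ref{thm:seed}).
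\end{enumerate}

Our proof draws on several known ideas. Keeping the law of the allocation invariant under the adversary's moves is the principle behind the stone game of \cite{BK}. Our update is a Gibbs sampling step \cite{Geman}, and our reservoir resembles the demon of \cite{Creutz}. Our splitters are a variant of the balancers in counting networks \cite{AHS}. We also use the standard random time change of Poisson processes, as in \cite{Anderson}, and the layered induction of \cite{ABKU,Cole}.

\section{Problem Setting}
\subsection{Coded Caching Problem}
A server holds $N$ files of $F$ packets each, and every user can store $MF$ packets. After the caches are filled, each user requests a file and the server broadcasts a message from which all users decode. The \emph{rate} is the worst-case length of this message, measured in files. A scheme serving $K$ users has \emph{coding gain} $g$ if its rate is at most $K(1-M/N)/g$. We start from an arbitrary centralized scheme with $n$ users, cache contents $C_1,\ldots,C_n$ and rate $R_c$. The number $n$ is called $K'$ in \cite{CSD}.

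\subsection{Schedules and two-choice rules}
A \emph{schedule} is a sequence of events at times $t=1,2,\ldots$. Each event is the arrival of a new user or the departure of a named user who is present. The schedule is \emph{oblivious}: it is fixed before any random choice is made. Let $K_t$ be the number of users present after event $t$, and let $K_t^*=\max_{t'\le t}K_{t'}$.

Every arriving user draws fresh independent uniform candidates $u_1,u_2\in[n]$. A returning user counts as new. A \emph{two-choice rule} assigns the user to a bin $i\in\{u_1,u_2\}$, using the past and its own randomness but no knowledge of future events. The user stores $C_i$ until it leaves. This is a decentralized scheme of Type B in the sense of \cite{CSD}, since a new cache may depend on the system but never alters it. Let $X_i(t)$ be the number of users in bin $i$ after event $t$.

\subsection{Objective}
We want one rule that keeps $\max_iX_i(t)-K_t^*/n$ small for all schedules and all $t$.

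Throughout, $n$ is sufficiently large, $L=\ln n$ and $\theta=1/100$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability $n^{-\omega(1)}$, uniformly in the schedule, the time and all other parameters. Implied constants are absolute, except in Corollary~\ref{cor:caching}. We write $e_i$ for the $i$th unit vector, $\overline{Y}$ for the average coordinate of a vector $Y$, and $x^-$ for the vector with entries $\max(-x_i,0)$.

\section{Preliminary}
\subsection{From loads to rates}
\begin{lemma}[\cite{CSD}]\label{lem:rate}
The users present at time $t$ can be served at rate at most $R_c\max_iX_i(t)$, with the file size of the centralized scheme.
\end{lemma}
\begin{proof}
In each round, pick one unserved user from every bin that has one. Run the centralized delivery, with arbitrary demands for the remaining bins.
\end{proof}

\subsection{What two choices can sample}
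\begin{lemma}\label{lem:hall}
Let $p$ be a distribution on $[n]$ proportional to weights in $(0,1]$. Suppose that for every $j$ the $j$th smallest weight is at least $\min(3/4,2j/n)$. Then there is a randomized way to select one of $u_1,u_2$ so that the selected bin has law $p$.
\end{lemma}
\begin{proof}
Let $S\subseteq[n]$ and $a=|S|/n$. The weight of $S$ is at least
\[
n\int_0^a\min(3/4,2u)\,du\ \ge\ \frac{na^2}{1+a},
\]
because $1-(1+u)^{-2}\le\min(3/4,2u)$ on $[0,1]$. The complement has weight at most $n(1-a)$, so $p(S)\ge a^2$. Now $a^2$ is the probability that both candidates lie in $S$. This is Hall's condition for transporting the uniform law on pairs to $p$, with each pair sent only to its own members.
\end{proof}

\subsection{Two definitions}
\begin{definition}
A distribution $q$ on $[n]$ is \emph{flat} if $|nq(i)-1|\le\theta$ for all $i$. A random sequence $B_1,B_2,\ldots\in[n]$ is \emph{nearly i.i.d.} if it comes with random flat distributions $q_1,q_2,\ldots$ such that, given all of these, the $B_j$ are independent and $B_j$ has law $q_j$.
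\end{definition}

\begin{definition}
A random vector in $[0,\infty)^n$ is \emph{tame} if w.h.p.\ all its coordinates are $O(L^2)$ and all but $O(n/L^{10})$ of them are $O(\ln L)$.
\end{definition}

A sum of a bounded number of tame vectors is tame. If $Y$ is tame then $\overline Y=O(\ln L)$ w.h.p. For a sequence $B$ and real $v\ge0$, put
\[
H_i(B,v)=|\{j\le nv: B_j=i\}|.
\]

\section{Our Dynamic Decentralized Scheme}
We would like the assignment to have a law that departures cannot disturb. An exchangeable law is the natural candidate, but it conflicts with growth. Suppose that the bins of $m$ users are exchangeable with uniform marginals. The indicators of a fixed bin have variance $\sigma^2=(n-1)/n^2$ and pairwise covariance at least $-\sigma^2/(m-1)$. So the load due to the first $m/2$ users has variance at least $m\sigma^2/4$. Such a law can be balanced at full capacity, but not on the way there.

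We therefore split the users into six classes. Each class has an invariant law and is badly balanced. A reservoir holds the imbalance of each class in place, and we arrange in advance that the six imbalances cancel.

\subsection{Classes and reservoirs}
For $x\in\mathbb Z^n$ let $\nu_k(x)=|\{i:x_i\ge k\}|$. With $0^0=1$, define
\begin{equation}\label{eq:w}
w(x)=e^{-2\theta\|x\|_1}\prod_{k\ge1}\Big(\frac{\nu_k(x)}{n}\Big)^{\theta\nu_{k+1}(x)} .
\end{equation}
This function is positive and summable. Let $\lambda$ be the distribution on $\mathbb Z^n$ proportional to $w$.

A \emph{class} consists of flat distributions $q_1,q_2,\ldots$, \emph{labels} $B_1,B_2,\ldots\in[n]$ and a \emph{reservoir} $x\in\mathbb Z^n$. To \emph{refresh} position $j$, put $y=x-e_{B_j}$, draw a new label $B_j$ from
\begin{equation}\label{eq:p}
p(i)\ \propto\ q_j(i)\,w(y+e_i),
\end{equation}
and set $x=y+e_{B_j}$.

\begin{lemma}\label{lem:refresh}
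A refresh of position $j$ preserves the product law $q_1\times q_2\times\cdots\times\lambda$ of the labels and the reservoir. It leaves $\sum_{j'\le J}e_{B_{j'}}-x$ unchanged for every $J\ge j$.
\end{lemma}
\begin{proof}
Under the product law, \eqref{eq:p} is the conditional law of $B_j$ given $y$ and the other labels. The second claim holds because $y$ and the other labels do not change.
\end{proof}

\begin{lemma}\label{lem:reservoir}
\emph{(a)} For every $y\in\mathbb Z^n$ and every flat $q_j$, the distribution \eqref{eq:p} satisfies the hypothesis of Lemma~\ref{lem:hall}.
\emph{(b)} If $x$ has law $\lambda$, then $\max_ix_i=O(\ln L)$ w.h.p., and $x^-$ is tame.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reservoir}.
\end{proof}

Part (a) has no exceptional states. This is why the scheme can run indefinitely.

\subsection{Initial labels whose imbalances cancel}
\begin{theorem}\label{thm:seed}
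There are six nearly i.i.d.\ sequences $B^1,\ldots,B^6$ and a tame vector $Z$, on one probability space, with the following property. For every integer $s\ge1$, w.h.p.
\[
\sum_{c=1}^6H_i(B^c,s)\le 6s+Z_i+O(\ln L)\quad\text{for all } i\in[n].
\]
\end{theorem}

The vector $Z$ does not depend on $s$, so the few exceptional bins are known from the start. The proof is in Appendices~\ref{app:triple}--\ref{app:seed} and has two stages. We first couple three i.i.d.\ sequences so that their union is balanced except for rare bursts. We then take two independent such triples, and let each one slow down in exactly those bins where the other is about to have a burst.

\subsection{Translation for an unknown population}
\textbf{Setup:} The server draws the objects of Theorem~\ref{thm:seed}, including the distributions $q^c_j$ of each sequence. Independently, it draws six reservoirs $x^1,\ldots,x^6$ from $\lambda$. This gives six classes. The vector $Y=Z+\sum_c(x^c)^-$ of initial values is tame. Fix an absolute constant $C_0$ such that
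\[
\Gamma=\{i:Y_i>C_0\ln L\}
\]
has size $O(n/L^{10})$ w.h.p. Both $Y$ and $\Gamma$ stay fixed from now on. Put $m_0=6n\lceil L^3\rceil$.

\textbf{Placement Scheme:} Users occupy \emph{slots} $1,2,\ldots$, and slot $6(j-1)+c$ is position $j$ of class $c$. An arriving user takes the lowest free slot, and that position is refreshed. By Lemmas~\ref{lem:hall} and~\ref{lem:reservoir}(a), the new label can be chosen from the user's two candidates.

The user goes to the bin given by the new label, with one exception. If its slot is at most $m_0$ and the label lies in $\Gamma$, then the user is \emph{diverted}: it goes to the candidate holding fewer diverted users, with ties going to $u_1$. Diversions and departures change no label and no reservoir. Algorithm~\ref{alg:main} summarizes the rule.

\textbf{Delivery Scheme:} Demands are served as in Lemma~\ref{lem:rate}.

\begin{algorithm}[t]
\caption{Dynamic Decentralized Placement}\label{alg:main}
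\begin{algorithmic}
\Procedure{Setup}{$n$}
\State Draw the six classes and compute $\Gamma$ and $m_0$.
\EndProcedure
\Procedure{Join}{$u_1,u_2$}
\State Take the lowest free slot $6(j-1)+c$.
\State Refresh $B^c_j$, choosing it from $\{u_1,u_2\}$.
\If{the slot is at most $m_0$ and $B^c_j\in\Gamma$}
\State $i\gets$ the candidate with fewer diverted users.
\State Mark the user as diverted.
\Else
\State $i\gets B^c_j$.
\EndIf
\State The user stores $C_i$.
\EndProcedure
\Procedure{Leave}{user}
\State Free the user's slot and keep its label.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the dynamic algorithm}
\begin{lemma}\label{lem:diverted}
For every oblivious schedule and every $t$, w.h.p.\ each bin holds $O(\ln L)$ diverted users at time $t$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:diverted}.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Under the two-choice rule of Algorithm~\ref{alg:main}, which is given only $n$, for every oblivious schedule and every time $t$, with probability $1-n^{-\omega(1)}$,
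\begin{align}
\max_iX_i(t)&\le K_t^*/n+C\ln\ln n,\label{eq:peak}\\
\max_iX_i(t)&\le 1.1\,K_t/n+C\ln^2n.\label{eq:current}
\end{align}
\end{theorem}
\begin{proof}
The slot of each user is determined by the schedule alone. Since candidates are fresh, each new label has law \eqref{eq:p} given the entire past. Fix a class $c$ and condition on its distributions $(q^c_j)_j$. The class starts in its product law and undergoes a deterministic sequence of refreshes. By Lemma~\ref{lem:refresh} it has the same law at time $t$. We need no independence between classes. In particular, Lemma~\ref{lem:reservoir}(b) gives $\max_{c,i}x^c_i(t)=O(\ln L)$ w.h.p.

Let $s=\lceil K_t^*/(6n)\rceil$. No slot above $K_t^*\le 6sn$ has ever been used. Let $V_i$ count the slots among the first $6sn$ whose label at time $t$ is $i$. Write $B^c(0)$ for the initial labels. Lemma~\ref{lem:refresh} and Theorem~\ref{thm:seed} give, w.h.p.\ for all $i$,
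\begin{align*}
V_i&=\sum_cH_i(B^c(0),s)+\sum_c\big(x^c_i(t)-x^c_i(0)\big)\\
&\le 6s+Y_i+O(\ln L).
\end{align*}
A user in bin $i$ who is not diverted occupies a slot with label $i$. So if $i\notin\Gamma$, there are at most $6s+O(\ln L)$ such users.

If $i\in\Gamma$, such users occupy only slots above $m_0$, and there are none unless $6sn>m_0$. In that case apply the Chernoff bound to class 1 at time $t$. W.h.p.\ every bin is the label of at least $L^3/2$ of the first $m_0$ slots. Since $\max_iY_i=O(L^2)$ w.h.p., the number of such users is at most $V_i-L^3/2\le6s+O(\ln L)$.

Adding the diverted users and using $6s\le K_t^*/n+6$ proves \eqref{eq:peak}.

For \eqref{eq:current}, let $K^c_t$ be the number of occupied slots in class $c$. Given $(q^c_j)_j$, the number of these with label $i$ is a sum of independent indicators with mean at most $1.01K^c_t/n$. It is at most $1.1K^c_t/n+L^2$ w.h.p. Sum over $c$ and add the diverted users.
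\end{proof}

\begin{corollary}\label{cor:caching}
Fix $M/N<1$. Suppose that for every $n$ there is a centralized scheme with rate at most a constant $R_c$ and file size $F_c(n)$. For a target gain $g$, put $n=\lceil gR_c/(1-M/N)\rceil$. Then there is a Type B scheme with file size $F_c(n)$, using no bound on the population, whose rate at any given time $t$ of any oblivious schedule is at most
\[
\frac{K_t^*(1-M/N)}{g}+O(\ln\ln g)
\]
with probability $1-g^{-\omega(1)}$. With the same probability the rate is at most $1.1K_t(1-M/N)/g+O(\ln^2g)$.
\end{corollary}
\begin{proof}
Combine Lemma~\ref{lem:rate} and Theorem~\ref{thm:main}.
\end{proof}

\subsection{Overhead and optimality}
If the candidates come from randomness shared by the user and the server, then one bit from the server determines the new cache. Otherwise the user also sends its candidates, which takes $2\lceil\log_2n\rceil$ bits. The difficulty lies in the restriction to two candidates. A server allowed to name any cache could always pick a least loaded one and obtain load at most $\lceil K_t^*/n\rceil$.

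The order of the excess in \eqref{eq:peak} is optimal. After $n$ arrivals and no departures, every two-choice rule has maximum load at least $\log_2\ln n-O(1)$ with probability $1-o(1)$ \cite{ABKU}.

The peak $K_t^*$ in \eqref{eq:peak} cannot be replaced by $K_t$. If a random half of a large balanced population leaves, the remaining loads deviate by order $\sqrt{K_t/n}$ \cite{BK}. Obliviousness is also needed. An adversary who sees the caches can remove every user outside bin 1, and each arrival is forced into bin 1 with probability $1/n^2$.

\section{Conclusion}
Against an oblivious adversary, two fresh choices per user keep the load within $O(\log\log n)$ of the running peak average, with no knowledge of the population. The translation from centralized to decentralized coded caching thus needs no multiplicative loss for user dynamics. Our constants are large, and the setup samples infinite sequences whose existence we prove by compactness. The best constant in \eqref{eq:peak} and an efficient rule with the same guarantee remain open.

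\appendices

\section{Proof of Lemma \ref{lem:reservoir}}\label{app:reservoir}
Put $r_i(x)=w(x+e_i)/w(x)$ and $h=x_i$. Raising $x_i$ by one raises $\nu_{h+1}$ by one and changes no other $\nu_k$. Therefore
\begin{equation}\label{eq:ratio}
r_i(x)=\begin{cases}
e^{2\theta},&h<0,\\
e^{-2\theta}\gamma,&h=0,\\
e^{-2\theta}\gamma\,(\nu_h/n)^{\theta},&h\ge1,
\end{cases}
\end{equation}
where $\gamma=(1+1/\nu_{h+1})^{\theta\nu_{h+2}}$, read as $1$ if $\nu_{h+1}=0$. Since $\nu_{h+2}\le\nu_{h+1}$, we have $1\le\gamma\le e^\theta$.

(a) The weights $nq_j(i)r_i(y)/((1+\theta)e^{2\theta})$ are proportional to $p$. By \eqref{eq:ratio} they are at most $1$ and at least $0.9(\nu_{y_i}(y)/n)^\theta$. Among any $l$ bins, one with the smallest $y_i$ has $\nu_{y_i}(y)\ge l$. So the $l$th smallest weight is at least $0.9(l/n)^\theta\ge\min(3/4,2l/n)$.

(b) Fix $k\ge1$ and condition on $\{i:x_i\ge k\}=S$. Take $i\in S$ and fix all other coordinates. By \eqref{eq:ratio}, the weights of consecutive values $x_i\ge k$ have ratio at most $\rho=e^{-\theta}(|S|/n)^\theta$. Hence $x_i\ge k+1$ has conditional probability at most $\rho$. Exposing these events one at a time shows that $\nu_{k+1}$ is dominated by $\Bin(|S|,\rho)$.

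Let $a_1=1$ and $a_{k+1}=e^{-\theta/2}a_k^{1+\theta}$, so that $\ln(1/a_k)=((1+\theta)^{k-1}-1)/2$. While $a_k\ge n^{-1/2}$, the Chernoff bound gives
\[
\Pr(\nu_k\le a_kn,\ \nu_{k+1}>a_{k+1}n)\le e^{-\Omega(n^{0.49})}.
\]
So for some fixed $k=O(\ln L)$, w.h.p.\ $\nu_k\le\sqrt n$. Given this event, each further level multiplies the expected count by at most $n^{-\theta/2}$. After $\lceil\ln L\rceil$ more levels the expectation is $n^{-\omega(1)}$. This bounds $\max_ix_i$.

The product in \eqref{eq:w} depends only on the positive part of $x$. Given that part, the values $-x_i$ at the remaining coordinates are independent geometric variables with ratio $e^{-2\theta}$. Each exceeds $L^2$ with probability $n^{-\omega(1)}$, and exceeds $500\ln L$ with probability at most $L^{-10}$. By the Chernoff bound, $x^-$ is tame. \qed

\section{Three I.I.D.\ Sequences with a Balanced Union}\label{app:triple}
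Put $\kappa=\theta/4$. For sequences $A^1,A^2,A^3$ in $[n]$ and real $v,s\ge0$, define the \emph{discrepancy} and its \emph{envelope} by
\begin{align*}
D_i(v)&=\sum_{c=1}^3H_i(A^c,v)-3\lfloor nv\rfloor/n,\\
E_i(s)&=\sup_{v\ge0}\big(|D_i(v)|-\kappa|v-s|\big).
\end{align*}
The coordinates of $D(v)$ sum to zero. The function $E_i$ is nonnegative, and it is $\kappa$-Lipschitz if it is finite at one point.

\begin{lemma}\label{lem:triple}
There is a coupling of three sequences, each i.i.d.\ uniform on $[n]$, such that $E(s)$ is almost surely finite and is tame, uniformly in $s\ge0$.
\end{lemma}
\begin{proof}
Call $(j,c)$ a \emph{token} with index $j$, color $c$ and label $A^c_j$. Order the tokens lexicographically.

\emph{Step 1: Redrawing a window.} A \emph{splitter} receives tokens in order and sends each one left or right. It keeps a stack of tokens of a single color. If the stack is nonempty and the arriving token has another color, the splitter pops the top token and sends the new token in the direction opposite to that one. Otherwise it routes the new token by a fresh fair coin and pushes it on the stack.

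The pushes and pops depend only on the colors in the input, and two tokens of the same color never share a coin. The numbers sent left and right always differ by at most the stack size.

Let $S\subseteq[n]$ have size a power of two. Form a complete binary tree with leaves $S$, identify each node with its set of leaves, and put a splitter at each internal node. To \emph{redraw} $S$, feed all tokens with labels in $S$ to the root, and relabel each by the leaf it reaches.

Fix a color. Given the old labels and the coins above some depth, the directions taken by tokens of this color at that depth are independent and fair. So, given the old labels, its redrawn labels are independent and uniform on $S$. Thus each color remains i.i.d.\ uniform if it was so before.

Let $P_S$ be the matrix that averages the coordinates in $S$ and fixes the others. Let $Q_U(v)$ be the stack size at node $U$ after all tokens of index at most $nv$. The average load of a child of $U$ differs from that of $U$ by at most $Q_U(v)/|U|$. So a redraw replaces $D(v)$ by $P_SD(v)+\eta(v)$, where
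\begin{equation}\label{eq:eta}
|\eta_i(v)|\le\sum_{U\ni i}Q_U(v)/|U|
\end{equation}
and the sum is over internal nodes.

\emph{Step 2: Stack sizes.} Fix $s$ and put $\kappa'=\kappa/408$. Let $U$ be an internal node of size $b$. For integers $0\le l\le l'$, let $\Lambda^c_U(l,l')$ count the tokens of color $c$ with index in $(nl/b,nl'/b]$ and new label in $U$. Its mean is within $1$ of $d=l'-l$. Let $\Xi^c_U$ be the positive part of
\[
\sup_{l\le l'}\Big(|\Lambda^c_U(l,l')-d|-\frac d3-\frac{\kappa'|l'-bs|}{\sqrt b}\Big).
\]
We claim that for all $v$,
\begin{equation}\label{eq:stack}
Q_U(v)\le\sum_{c=1}^3\Xi^c_U+3+3\kappa'\sqrt b\,|v-s|.
\end{equation}
Suppose that the stack is nonempty, and that its bottom token has index $j_0$ and color $c$. From that token on, every arrival of color $c$ caused a push and every other arrival caused a pop. Take $l'=\lceil bv\rceil$, and let $l$ be the largest integer with $nl/b<j_0$. Then $d\ge1$ and
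\[
Q_U(v)\le\Lambda^c_U(l,l')-\sum_{c'\ne c}\Lambda^{c'}_U(l+1,l'-1),
\]
where the sum is omitted if $d=1$. Bound each count using $\Xi$. The main terms total $\frac43d-\frac43(d-2)=\frac83$, or $\frac43$ if $d=1$. Each of the penalty terms is at most $\kappa'(\sqrt b|v-s|+1)$. This proves \eqref{eq:stack}.

Next fix a color and $k$ distinct nodes of size $b$. For each of them choose a pair $(l,l')$ and a sign $\sigma_U$. The nodes are disjoint and the labels of this color are i.i.d. Applying $1+y\le e^y$ at each index gives
\[
\E\prod_Ue^{\sigma_U\Lambda^c_U/4}\le\prod_U\exp\big((e^{\sigma_U/4}-1)\,\E\Lambda^c_U\big).
\]
Bound each $e^{\Xi^c_U/4}$ by $1$ plus the sum over all $(l,l',\sigma_U)$, and expand the product. Since $e^{\sigma/4}-1-\sigma/4\le0.035$ for $\sigma=\pm1$, the choice $(l,l',\sigma_U)$ contributes a factor of at most
\[
2\exp\big(-d/25-\kappa'|l'-bs|/(4\sqrt b)\big).
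\]
These factors sum to $O(\sqrt b)$. Hence, for an absolute constant $C_1$,
\begin{equation}\label{eq:mgf}
\E\prod_Ue^{\Xi^c_U/4}\le(C_1\sqrt b)^k.
\end{equation}

\emph{Step 3: The error of one redraw.} Put
\[
\eta_i^*=\sup_{v\ge0}\big(|\eta_i(v)|-8\kappa'|v-s|\big).
\]
For $z\ge4$, call $U$ \emph{exceptional} for color $c$ if $\Xi^c_U>z\sqrt{|U|}$. If no node containing $i$ is exceptional for any color, then \eqref{eq:eta} and \eqref{eq:stack} give $\eta^*_i\le8z+3$, because $3\sum_{h\ge1}2^{-h/2}<8$.

By \eqref{eq:mgf}, any $k$ given nodes of size $b$ are all exceptional for color $c$ with probability at most $\pi_b^k$, where $\pi_b=C_1\sqrt b\,e^{-z\sqrt b/4}$. We have $\pi_b\le C_1e^{-z/4}$ and $\sum_b\pi_b=O(e^{-z/4})$. It follows that $\E\eta^*_i=O(1)$, and that $\max_i\eta^*_i=O(L^2)$ w.h.p.

Now take $z=44\ln L$. W.h.p.\ no node of size $b\ge L^4$ is exceptional. For $b<L^4$ put $k=\lceil6C_1n/(bL^{11})\rceil$. There are at most $n/b$ nodes of size $b$, so the probability that some $k$ of them are exceptional for color $c$ is at most $(en\pi_b/(bk))^k\le2^{-k}$. There are $O(\ln L)$ such sizes. Thus w.h.p.\ only $O(n/L^{10})$ bins lie in exceptional nodes, and $\eta^*$ is tame.

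\emph{Step 4: Covering all bins.} Let $b_0$ be the power of two in $(n/2,n]$. Let $S_1$ and $S_2$ be the first and the last $b_0$ bins, and let $S_0$ be $S_1$ shifted by $\lfloor(n-b_0)/2\rfloor$. Then $S_1\cup S_2=[n]$, and $S_0$ contains at least half of each of $S_1$ and $S_2$. A \emph{sweep} redraws $S_0,S_1,S_2$ in this order, with errors $\eta^0,\eta^1,\eta^2$. It replaces $D$ by $PD+\xi$, where
\[
P=P_{S_2}P_{S_1}P_{S_0},\quad \xi=P_{S_2}P_{S_1}\eta^0+P_{S_2}\eta^1+\eta^2 .
\]
Define $\xi^*$ by the same formula from the starred errors. Averaging over at least $n/2$ bins preserves tameness. So $\xi^*$ is tame, $\E\xi^*_i=O(1)$, and $|\xi_i(v)|\le\xi^*_i+24\kappa'|v-s|$.

A row of $P$ is the law of a walk that takes steps $P_{S_2},P_{S_1},P_{S_0}$. One of the first two steps makes its position uniform on a window, so all entries of $P$ are at most $2/n$. After these two steps the walk is in $S_0$ with probability at least $1/4$. So every row dominates a quarter of the uniform law on $S_0$, and $P$ shrinks $\max_iy_i-\min_iy_i$ by a factor $3/4$. For a vector $y$ with sum zero and $r\ge1$, this gives
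\begin{equation}\label{eq:contract}
\|P^ry\|_\infty\le4(3/4)^{r-1}\|y\|_1/n.
\end{equation}

Start from three independent i.i.d.\ sequences and run $R$ sweeps. Index all intermediate labelings backwards from the last one. By compactness their joint law has a subsequential weak limit as $R\to\infty$. In the limit, each color is i.i.d.\ uniform at every stage. Inequality \eqref{eq:eta} also persists, since $Q_U(v)$ is a function of the new labels and only finitely many labels are involved for each $v$. Steps 2 and 3 used nothing else.

Let $\xi^{(r)}$ be the error of the $r$th sweep before the last. For fixed $v$ all discrepancies are bounded, so \eqref{eq:contract} shows that the final discrepancy is $D(v)=\sum_{r\ge0}P^r\xi^{(r)}(v)$. The coefficients $4(3/4)^{r-1}$ sum to $16$, and $17\cdot24\kappa'=\kappa$. Therefore
\[
E_i(s)\le\xi^{(0)*}_i+4\sum_{r\ge1}(3/4)^{r-1}\,\overline{\xi^{(r)*}} .
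\]
The right side has finite mean. W.h.p.\ the terms with $r\le L^2$ total $O(\ln L)$. The remaining terms have total mean $n^{-\omega(1)}$, so they total at most $1$ w.h.p. Hence $E(s)$ is tame.
\end{proof}

\section{Slowing Down Chosen Bins}\label{app:steer}
\begin{lemma}\label{lem:steer}
Let $A$ be i.i.d.\ uniform on $[n]$. Let $\phi_1,\ldots,\phi_n$ be deterministic $(\theta/2)$-Lipschitz functions on $[0,\infty)$ with $\phi_i(0)=0$ and $\sum_i\phi_i\equiv0$. From $A$ and independent randomness one can build a nearly i.i.d.\ sequence $B$ with the following property. For every integer $s\ge1$ with $\max_i|\phi_i(s)|\le L^3$, w.h.p.
\[
H_i(B,s)\le H_i(A,s-\phi_i(s)+1)\quad\text{for all }i.
\]
\end{lemma}
\begin{proof}
Let $T_1<T_2<\cdots$ be a Poisson process of rate $n$, independent of $A$, and put $T_0=0$. Then
\[
\Pi_i(u)=|\{j\ge1:T_j\le u,\ A_j=i\}|,\quad i\in[n],
\]
are independent Poisson processes of rate $1$. We read $\Pi_i$ on its own clock $\tau_i$, where
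\[
\tau_i(u)=u-\phi_i(\psi(u)),\qquad J(u)=\sum_i\Pi_i(\tau_i(u)).
\]
Here $\psi(0)=0$, and $\psi$ grows at speed $2$ while $\psi<J/n$ and rests otherwise. This defines all the processes successively from one jump of $J$ to the next. Almost everywhere, $|\tau_i'-1|\le\theta$ and $\sum_i\tau_i'=n$. Let $U_j$ be the time of the $j$th jump of $J$, with $U_0=0$, and let $B_j$ be the bin that causes it.

\emph{The law of $B$.} At time $U_{j-1}$, the distances from the clocks to the next points of the $\Pi_i$ are independent exponential variables of mean $1$, independent of the past. Until the next jump, the clocks follow paths determined by $U_1,\ldots,U_{j-1}$. So given the past, $(U_j,B_j)$ has density
\[
ne^{-n(u-U_{j-1})}\cdot\tau_i'(u)/n
\]
at $(u,i)$. Neither factor depends on the earlier labels. Hence $(U_j)$ is a Poisson process of rate $n$. Given all of it, the $B_j$ are independent with the flat laws $q_j(i)=\tau_i'(U_j)/n$, where the derivative is taken from the left and exists almost surely. The $q_j$ are functions of $(U_j)$, so $B$ is nearly i.i.d.

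\emph{The counts.} Put $j=sn$ and $v_i=s-\phi_i(s)\ge0$. Write $T(v)=T_{\lfloor nv\rfloor}$, so that $H_i(A,v)=\Pi_i(T(v))$. The following three events hold w.h.p.

(i) $s-1\le\psi(U_j)\le s$. To see this, take the last $j'\le j$ with $\psi(U_{j'})=(j'-1)/n$. Then $\psi(U_j)=(j'-1)/n+2(U_j-U_{j'})$. So failure requires $U_j-U_{j-l}\le l/(2n)$ for some $l\ge n$, which has probability $e^{-\Omega(n)}$.

(ii) $|T(v)-T(v')-(v-v')|\le1/4$ for all $v,v'\ge0$ within $L^3+1$ of $s$. There are polynomially many such differences, and each is a sum of $O(nL^3)$ independent exponential variables of mean $1/n$. The failure probability is $e^{-\Omega(n/L^3)}$.

(iii) $\sum_kH_k(A,v_k+1/2)>sn$. The left side is a sum of independent indicators, one for each term of $A$, and only $O(nL^3)$ of them are not constant. Its mean is at least $sn+n/2-1$. Hoeffding's inequality applies.

Assume (i)--(iii), and write $\tau_k$ for $\tau_k(U_j)$, so that $H_k(B,s)=\Pi_k(\tau_k)$. Suppose that $H_i(B,s)>H_i(A,v_i+1)$ for some $i$. Then $\tau_i>T(v_i+1)$. By (i) and (ii), every $k$ satisfies
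\[
\tau_k\ge\tau_i+v_k-v_i-\theta>T(v_k+1/2).
\]
Thus $sn=\sum_kH_k(B,s)\ge\sum_kH_k(A,v_k+1/2)$, which contradicts (iii).
\end{proof}

\section{Proof of Theorem \ref{thm:seed}}\label{app:seed}
Take two independent triples from Lemma~\ref{lem:triple}, with envelopes $E$ and $E'$. Apply Lemma~\ref{lem:steer} to each sequence of the first triple, with
\[
\phi_i(s)=E'_i(s)-E'_i(0)-\overline{E'(s)}+\overline{E'(0)} .
\]
These functions vanish at $0$, sum to zero, and are Lipschitz with constant $2\kappa=\theta/2$. Given the second triple they are deterministic, while each sequence of the first triple is still i.i.d.\ uniform. So the resulting sequences $B^1,B^2,B^3$ are nearly i.i.d. Define $B^4,B^5,B^6$ from the second triple in the same way, using $E$.

Fix $s$. By tameness, $\max_i|\phi_i(s)|\le L^3$ w.h.p. For a bin $i$, write $v=s-\phi_i(s)+1=s+\alpha-\beta$, where
\[
\alpha=1+E'_i(0)+\overline{E'(s)},\qquad \beta=E'_i(s)+\overline{E'(0)} .
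\]
Both are nonnegative. Lemma~\ref{lem:steer} and the definition of $E$ give, w.h.p.\ for all $i$,
\begin{align*}
\sum_{c=1}^3H_i(B^c,s)&\le3v+E_i(s)+\kappa|v-s|\\
&\le3s+E_i(s)+4\alpha-\beta\\
&\le3s+E_i(s)-E'_i(s)+4E'_i(0)+O(\ln L).
\end{align*}
The same bound holds for $B^4,B^5,B^6$ with $E$ and $E'$ exchanged. When we add the two bounds, the terms $E_i(s)$ and $E'_i(s)$ cancel. The theorem follows with $Z=4(E(0)+E'(0))$. \qed

\section{Proof of Lemma \ref{lem:diverted}}\label{app:diverted}
Condition on the setup. W.h.p.\ $2|\Gamma|/n\le L^{-9}$, and we assume this. Put $h=m_0/n=6\lceil L^3\rceil$.

The \emph{height} of a diverted user is the number of diverted users in its bin just after it arrives. Let $\mu_k(t)$ count the diverted users of height at least $k$ who are present at time $t$. At most $\mu_k(t)$ bins hold $k$ or more diverted users, because the latest such user in each of these bins has height at least $k$. Let $I(t)$ be the set of arrival times of the users who occupy slots up to $m_0$ at time $t$. This set is determined by the schedule, and $|I(t)|\le m_0$.

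Let $a_1=1/(4h)$ and $a_{k+1}=2ha_k^2$, so that $2ha_k=2^{-2^{k-1}}$. Put $\varepsilon_k=\sup_t\Pr(\mu_k(t)>a_kn)$. A diverted user has a candidate in $\Gamma$. So $\mu_1(t)$ is dominated by $\Bin(m_0,L^{-9})$, and $\varepsilon_1\le e^{-n^{1/3}}$.

A user reaches height $k+1$ or more only if both its candidates already hold at least $k$ diverted users. For $t'\in I(t)$, consider the event that this condition holds at time $t'$ and $\mu_k(t'-1)\le a_kn$. Given the past, it has probability at most $a_k^2$. The number of these events is thus dominated by $\Bin(m_0,a_k^2)$, whose mean is $a_{k+1}n/2$. While $a_k\ge n^{-1/3}$, the Chernoff bound and a union bound over $I(t)$ give
\[
\varepsilon_{k+1}\le m_0\varepsilon_k+e^{-n^{1/3}} .
\]
Let $k^*$ be the first index with $a_{k^*}<n^{-1/3}$. Then $k^*=O(\ln L)$ and $\varepsilon_{k^*}\le e^{-n^{1/4}}$.

For $k\ge k^*$ put $f_k=\sup_t\E\mu_k(t)\le m_0$. Since $\mu_k\le\mu_{k^*}$,
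\begin{align*}
f_{k+1}&\le m_0\sup_t\E\big[\min(1,\mu_k(t)/n)^2\big]\\
&\le hn^{-1/3}f_k+m_0\varepsilon_{k^*}.
\end{align*}
So $f_k=n^{-\omega(1)}$ for $k=k^*+\lceil\ln L\rceil$. By Markov's inequality, w.h.p.\ no bin holds $k$ or more diverted users at time $t$. \qed

\end{document}
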